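# MASTER TOURS BY MERGING CLOSEST CITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deineko, Rudolf, and Woeginger proved that a symmetric $n\times n$ distance matrix has a master tour exactly if it becomes a Kalmanson matrix after renumbering the cities, and that this can be decided in $O(n^2\log n)$ time. Christopher, Farach, and Trick lowered the bound to $O(n^2)$.

We give a short, self-contained proof of the theorem with the $O(n^2)$ bound. After a standard normalization, the algorithm replaces two closest cities by their average and calls itself on the smaller matrix. Ties are broken by row sums. The proof rests on two elementary lemmas, and the algorithm needs only arrays.

**Key words.** travelling salesman problem, master tour, Kalmanson matrix, recognition algorithm, average linkage

**AMS subject classifications.** 90C27, 68Q25, 68R10

## 1. Introduction

An instance of the symmetric *travelling salesman problem* (TSP) consists of $n$ cities and a symmetric real matrix $C=(c_{ij})$ of distances. The task is to find a shortest round trip through all cities. A tour is a *master tour* if, for every subset of the cities, skipping the other cities leaves a shortest tour of that subset. This notion is due to Papadimitriou [11].

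The matrix $C$ is a *Kalmanson matrix* if

$$
\max\{c_{ij}+c_{k\ell},\ c_{i\ell}+c_{jk}\}\le c_{ik}+c_{j\ell}\qquad\text{for all } i<j<k<\ell. \tag{1.1}
$$

It is a *permuted Kalmanson matrix* if (1.1) holds for some numbering of the cities. Kalmanson [9] showed that (1.1) makes $\langle 1,\dots,n\rangle$ a shortest tour. We give a new proof of the following results, for arbitrary symmetric real matrices.

1. Permuted Kalmanson matrices can be recognized, and a suitable numbering can be found, in $O(n^2)$ time.
2. A matrix has a master tour exactly if it is a permuted Kalmanson matrix. Hence the master tour problem is solvable in $O(n^2)$ time.

Arithmetic operations and comparisons are counted at unit cost. For integer input of absolute value at most $M$, numbers with $O(\log(nM))$ bits suffice (Remark 4.4).

Both results are due to Deineko, Rudolf, and Woeginger [7], with running time $O(n^2\log n)$. Nearly all of the work lies in the first one. Their divide and conquer algorithm relies on the recognition of permuted Contra Monge matrices, on PQ-trees [1], and on a union-find structure. Christopher, Farach, and Trick [4] obtained the bound $O(n^2)$, together with a PQ-tree description of all suitable numberings.

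Two simpler methods are known, but neither yields the full theorem. Deineko and Klinz [6], who call the existing recognition algorithms "quite elaborate," give a nearest neighbor algorithm for the case where all inequalities (1.1) are strict. The Neighbor-Net algorithm of Bryant and Moulton [2] does cope with ties, as proved by Bryant, Moulton, and Spillner [3] and by Levy and Pachter [10]. However, it takes $O(n^3)$ time, and the proof that it selects adjacent cities is a rather long summation argument.

Our proof borrows from both methods. From Neighbor-Net we take the idea of replacing adjacent cities by an average. The fact that averaging preserves the Kalmanson inequalities, and their strictness, is used in [10]. From [4, 6] we take the idea of making one row zero and then looking at smallest entries. This normalization is known, up to sign and constants, as the Farris transform [8] and as the savings of Clarke and Wright [5]. Repeated averaging of a closest pair is classical average linkage clustering [12].

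What appears to be new is that a single comparison of row sums resolves all ties (Lemma 3.1), and the short argument that *every* solution of the smaller instance can be expanded by a single comparison (Lemma 3.2). Thus no decision is ever postponed, and no family of candidate permutations has to be stored. None of the cited results is needed in the proofs.

**Organization of the paper.** Section 2 fixes notation and proves two standard facts. Section 3 contains the two lemmas, and section 4 turns them into an algorithm. Section 5 treats master tours. Section 6 has some final comments.

## 2. Definitions and preliminaries

Let $I$ be the set of cities. All matrices are symmetric, and diagonal entries are never used. A *tour* $\langle v_1,\dots,v_n\rangle$ is an ordering of $I$, taken up to rotation and reversal.

A *quartet* is a set of four cities. It can be divided into two pairs in three ways, and the *weight* of such a *pairing* $ij|k\ell$ is $c_{ij}+c_{k\ell}$. If a tour visits $i,j,k,\ell$ in this cyclic order, then $ik|j\ell$ is the *crossing* pairing. A *Kalmanson tour* is a tour in which the crossing pairing of every quartet has maximum weight among the three. This restates (1.1), so $C$ is a permuted Kalmanson matrix exactly if it has a Kalmanson tour. Deleting cities from a Kalmanson tour leaves a Kalmanson tour.

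Fix a city $r$ and put $U=I\setminus\{r\}$. We call $C$ *normalized* if $c_{ru}=0$ for all $u\in U$. To normalize a matrix, replace $c_{ij}$ by $c_{ij}-a_i-a_j$, where $a_r=0$ and $a_u=c_{ru}$ for $u\in U$. This shifts the three weights of a quartet by the same amount, and it shifts the lengths of all tours by the same amount. Hence it changes neither the Kalmanson tours nor the shortest tours.

The next two propositions are well known (see [4, 6] and [7], respectively).

**PROPOSITION 2.1.** *Let $\langle r,u_1,\dots,u_{n-1}\rangle$ be a Kalmanson tour of a normalized matrix $C$. Then $c_{u_ju_k}\le c_{u_iu_\ell}$ whenever $i\le j<k\le\ell$.*

*Proof.* If $r,a,b,d$ occur in this order, their pairings have weights $c_{ab}$, $c_{bd}$, and $c_{ad}$. The last belongs to the crossing pairing, so $c_{ab},c_{bd}\le c_{ad}$. Apply this at most twice. $\square$

**PROPOSITION 2.2.** *Whether a given tour is a Kalmanson tour can be checked in $O(n^2)$ time.*

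*Proof.* Let the tour be $\langle1,\dots,n\rangle$, with indices modulo $n$. Check that

$$
c_{ij}+c_{i+1,j+1}-c_{i,j+1}-c_{i+1,j}\ge0
$$

for any two disjoint edges $\{i,i+1\}$ and $\{j,j+1\}$. These conditions are clearly necessary. Conversely, let $a,b,d,e$ be in cyclic order. The sum of the conditions over $i=a,\dots,b-1$ and $j=d,\dots,e-1$ telescopes to $c_{ad}+c_{be}\ge c_{ae}+c_{bd}$. The same argument for $b,d,e,a$ gives $c_{ad}+c_{be}\ge c_{ab}+c_{de}$. $\square$

## 3. Combinatorial properties of Kalmanson tours

Throughout this section $n\ge4$. The first lemma finds two cities that may be placed next to each other. For a normalized matrix, define

$$
t=\min\{c_{uv}: u,v\in U,\ u\ne v\},\qquad R(u)=\sum_{z\in U\setminus\{u\}}c_{uz}.
$$

**LEMMA 3.1.** *Let $C$ be a normalized permuted Kalmanson matrix. Let $x\in U$ be any city for which $Y=\{u\in U\setminus\{x\}:c_{xu}=t\}$ is nonempty, and let $y$ be a city of $Y$ with largest row sum $R(y)$. Then $x$ and $y$ are adjacent in some Kalmanson tour.*

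*Proof.* Write a Kalmanson tour starting from $r$, in the direction in which $x$ precedes $y$. Let $p$ be the successor of $x$, and assume $p\neq y$. Proposition 2.1 gives $t\le c_{xp}\le c_{xy}=t$, so $p\in Y$. We claim that

$$
c_{yz}\le c_{pz}\qquad\text{for all } z\in I\setminus\{p,y\}. \tag{3.1}
$$

If $z=x$ or $z$ lies between $p$ and $y$, then $c_{yz}\le c_{xy}=t\le c_{pz}$ by Proposition 2.1 and the definition of $t$. Otherwise $x,p,y,z$ are in cyclic order. Then $c_{xp}+c_{yz}\le c_{xy}+c_{pz}$, and we cancel $c_{xp}=c_{xy}$. This proves (3.1).

By the choice of $y$,

$$
0\ge R(p)-R(y)=\sum_{z\in U\setminus\{p,y\}}(c_{pz}-c_{yz}). \tag{3.2}
$$

Hence equality holds throughout (3.1); for $z=r$ both sides are zero. Interchanging $p$ and $y$ therefore leaves $C$ unchanged. It turns our tour into a Kalmanson tour in which $y$ follows $x$. $\square$

To *merge* two cities $x$ and $y$, choose $0<\lambda<1$ and replace them by one new city $m$ with distances

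$$
c'_{mz}=\lambda c_{xz}+(1-\lambda)c_{yz}.
$$

All other distances are kept. Call the resulting matrix $C'$, and put $f(z)=c_{xz}-c_{yz}$ for $z\in I\setminus\{x,y\}$.

**LEMMA 3.2.** *Suppose that $x$ and $y$ are adjacent in some Kalmanson tour of $C$.*

(i) *The matrix $C'$ has a Kalmanson tour.*

(ii) *Let $\sigma=\langle m,z_1,\dots,z_k\rangle$ be any Kalmanson tour of $C'$, written in a direction with $f(z_1)\ge f(z_k)$. Then $\langle x,y,z_1,\dots,z_k\rangle$ is a Kalmanson tour of $C$.*

*Proof.* Let $\pi=\langle x,y,v_1,\dots,v_k\rangle$ be a Kalmanson tour of $C$. Obtain $C^x$ from $C$ by deleting $y$ and renaming $x$ as $m$, and define $C^y$ symmetrically. Then $\pi'=\langle m,v_1,\dots,v_k\rangle$ is a Kalmanson tour of both $C^x$ and $C^y$, and hence of $C'=\lambda C^x+(1-\lambda)C^y$. This proves (i).

For (ii), take a quartet of $C'$, and let $P$ and $Q$ be its crossing pairings in $\pi'$ and in $\sigma$. In both $C^x$ and $C^y$, the weight of $Q$ is at most that of $P$. In $C'$, the weight of $Q$ is at least that of $P$. Since $0<\lambda<1$, it follows that

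$$
P\text{ and }Q\text{ have equal weight in }C^x,\text{ and also in }C^y. \tag{3.3}
$$

So $\sigma$ is a Kalmanson tour of $C^x$ and of $C^y$. This settles all quartets of $C$ that do not contain both $x$ and $y$.

Next we show that $f$ is nonincreasing along $z_1,\dots,z_k$. For distinct $u,v\notin\{x,y\}$ we have

$$
f(u)-f(v)=(c_{xu}+c_{yv})-(c_{xv}+c_{yu}). \tag{3.4}
$$

As $\pi$ is a Kalmanson tour, this gives $f(v_1)\ge\dots\ge f(v_k)$. Now take any three of these cities. Let $v$ be the middle one in the sequence $v_1,\dots,v_k$, and let $z$ be the middle one in $z_1,\dots,z_k$. In the quartet that the three form with $m$, the pairing $P$ matches $m$ with $v$, and $Q$ matches $m$ with $z$. Subtracting the two equations in (3.3) yields $f(z)=f(v)$, which is the median of the three values of $f$.

Thus $f(z_i)$ lies weakly between $f(z_h)$ and $f(z_j)$ whenever $h\le i\le j$. Let $i<j$. Since $f(z_1)\ge f(z_k)$, the indices $1,i,k$ give $f(z_i)\ge f(z_k)$. The indices $i,j,k$ then give $f(z_i)\ge f(z_j)$, as claimed.

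Finally, consider a quartet $\{x,y,z_i,z_j\}$ with $i<j$. One of the pairings $xz_i|yz_j$ and $xz_j|yz_i$ is crossing in $\pi$, and so has maximum weight. By (3.4), the first weighs at least as much as the second. Hence the first has maximum weight, and it is the crossing pairing in $\langle x,y,z_1,\dots,z_k\rangle$. $\square$

## 4. Recognizing permuted Kalmanson matrices

### 4.1. The algorithm

Normalize the input and apply the following procedure.

- **(S0)** If there are at most three cities, return the only tour.
- **(S1)** Choose $x\in U$ belonging to a closest pair of cities in $U$. Among the cities of $U\setminus\{x\}$ closest to $x$, choose $y$ with largest row sum.
- **(S2)** Merge $x$ and $y$ into $m$ with $\lambda=1/2$. Apply the procedure to the new matrix, obtaining $\langle m,z_1,\dots,z_k\rangle$.
- **(S3)** If $f(z_1)\ge f(z_k)$, return $\langle x,y,z_1,\dots,z_k\rangle$. Otherwise return $\langle x,y,z_k,\dots,z_1\rangle$.

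The city $r$ is never merged, so all matrices in the recursion are normalized.

**LEMMA 4.1.** *If the input is a permuted Kalmanson matrix, then so is every matrix in the recursion, and the procedure returns a Kalmanson tour.*

*Proof.* Use induction on $n$. For $n\le3$ there are no quartets. For $n\ge4$, Lemma 3.1 shows that the pair chosen in (S1) satisfies the hypothesis of Lemma 3.2. By part (i) and induction, (S2) returns a Kalmanson tour of $C'$. Now apply part (ii). $\square$

### 4.2. Implementation

For each $u\in U$ we store three numbers: the row sum $R(u)$, the row minimum $\mu(u)=\min_{z\in U\setminus\{u\}}c_{uz}$, and a counter for the number of cities $z$ that attain this minimum. They are initialized in $O(n^2)$ time. With them, (S1) takes $O(n)$ time. Merging takes $O(n)$ time, since we save $f$, write row and column $m$ over those of $x$, and mark $y$ as deleted. Step (S3) takes $O(n)$ time as well.

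It remains to update the stored numbers. In a merge, each row $z\in U\setminus\{x,y\}$ loses two entries and gains their average, which is at least $\mu(z)$. So its sum and its counter can be updated in constant time, and $\mu(z)$ remains correct unless the counter ends up at zero. In that case we call the row *exhausted*. Row $m$ and the exhausted rows are scanned afresh, in $O(n)$ time each.

**LEMMA 4.2.** *If the input is a permuted Kalmanson matrix, then each merge exhausts at most two rows.*

*Proof.* Take a Kalmanson tour of the current matrix in which $x$ and $y$ are adjacent. By Proposition 2.1, the minimum $\mu(z)$ is attained at a city of $U$ adjacent to $z$ in this tour. This entry survives the merge unless $z$ is one of the two cities flanking the pair $x,y$. $\square$

**THEOREM 4.3.** *Given a symmetric $n\times n$ matrix, one can in $O(n^2)$ time either find a Kalmanson tour or conclude that it is not a permuted Kalmanson matrix.*

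*Proof.* Normalize the matrix and run the procedure. If some merge exhausts more than two rows, reject the input at once; this is correct by Lemma 4.2. Otherwise, test the returned tour by Proposition 2.2, and accept exactly if it passes; this is correct by Lemma 4.1. There are fewer than $n$ levels of recursion, and each costs $O(n)$ time. Normalization, initialization, and the final test cost $O(n^2)$ time. $\square$

*Remark 4.4 (size of the numbers).* Repeated halving can produce long numbers. For integer input of absolute value at most $M$, this is avoided as follows. Let $s_u$ be the number of original cities merged into $u$. Use $\lambda=s_x/(s_x+s_y)$, and replace $R(u)$ by

$$
R^*(u)=\sum_{z\in U\setminus\{u\}}s_z(c_{uz}-t).
$$

In the proof of Lemma 3.1 we have $c_{py}=t$ by Proposition 2.1. So the only change is that the terms of (3.2) acquire positive factors $s_z$. The other proofs hold for every $0<\lambda<1$.

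Store the integers $S_{uv}=s_us_vc_{uv}$, which satisfy $S_{mz}=S_{xz}+S_{yz}$, and their row sums $T_u$. Each is a sum of at most $n^2$ entries of the normalized input. Moreover, $R^*(u)=T_u/s_u-(n-1-s_u)t$, where $n$ is the original number of cities. Thus every comparison takes a constant number of operations on integers with $O(\log(nM))$ bits.

## 5. Master tours in quadratic time

The link to master tours is established as in [7]. For completeness we include the usual induction for Kalmanson's theorem [9].

**THEOREM 5.1.** *For a symmetric matrix, the master tours are exactly the Kalmanson tours.*

*Proof.* The length of a tour of four cities is the sum of all six distances minus the weight of the crossing pairing. Hence a tour is a Kalmanson tour exactly if it induces a shortest tour on every quartet. In particular, every master tour is a Kalmanson tour.

For the converse, recall that deleting cities from a Kalmanson tour leaves a Kalmanson tour. So it suffices to show that every Kalmanson tour $\pi=\langle r,u_1,\dots,u_{n-1}\rangle$ is a shortest tour. We use induction on $n$, the case $n\le3$ being trivial. We may assume that $C$ is normalized.

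Let $\tau$ be any tour, and let $a$ and $b$ be the neighbors of $r$ in $\tau$. Write $L$ for length and $\tau-r$ for the tour with $r$ skipped. Induction gives $L(\tau-r)\ge L(\pi-r)$, and Proposition 2.1 gives $c_{ab}\le c_{u_1u_{n-1}}$. Therefore

$$
L(\tau)=L(\tau-r)-c_{ab}\ \ge\ L(\pi-r)-c_{u_1u_{n-1}}=L(\pi).\qquad\square
$$

**THEOREM 5.2.** *A symmetric $n\times n$ matrix has a master tour if and only if it is a permuted Kalmanson matrix. In $O(n^2)$ time one can find a master tour or conclude that there is none.*

*Proof.* Combine Theorems 4.3 and 5.1. $\square$

## 6. Discussion

We close with two comments.

(1) Ties in (S1) cannot be broken arbitrarily. Take the cities $r,1,\dots,5$ with

$$
c_{12}=c_{23}=c_{24}=c_{34}=c_{45}=-1
$$

and all other distances zero. Then $\langle r,1,2,3,4,5\rangle$ is a Kalmanson tour of length $-4$, and every other tour is longer. By Theorem 5.1 it is the only Kalmanson tour. So the closest pair $\{2,4\}$ must not be merged. For $x=2$, the candidates $1,3,4$ have row sums $-1,-2,-3$, and the rule correctly picks $y=1$.

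(2) The algorithm finds one master tour. It does not produce the description of all such tours that is given in [4]. Lemma 3.2 explains why recognition can do without such a description: whichever Kalmanson tour the recursive call returns, it can be expanded.
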